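# Twisted Sliding Manifolds for Low-Thrust Spacecraft Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sliding mode formation controllers lower the slope of the sliding manifold to save thrust at large errors. This paper asks how far a sliding manifold can extend when the thrust acceleration is limited to $U$. The answer depends on its twist, defined as half the in-plane vorticity of the prescribed velocity field. Around an unpowered reference with cross-track stiffness $\nu^2$, a $C^1$ manifold with bounded speed and twist at most $w<\nu$ cannot be held along the orbit normal beyond the distance

$$\frac{U}{\nu^2}\Big(1+\exp\frac{\pi w}{\sqrt{\nu^2-w^2}}\Big),$$

even if it is nonlinear and time-varying. In the linearized circular model the bound is exact, and the limitation disappears when the twist equals the orbital rate. For every elliptic orbit of the two-body problem, three explicit first integrals define a manifold that requires no thrust. They yield a boundary-layer controller whose guaranteed sliding domain and region of attraction do not shrink as $U\to0$, provided that disturbances stay below a fixed fraction of $U$ less than one.

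## 1. Introduction

Sliding Mode Control (SMC) suits precision formation flying because motion on the sliding manifold is insensitive to matched disturbances [2]. This property is available only where the thrusters can supply the equivalent control, that is, the acceleration that keeps the state on the manifold. With micro-thrusters, this can be a very small part of the manifold.

### 1.1 Mission Context

For the SILVIA interferometry mission, Mancini, Tataru, Satoh and Capello [1] proposed an Adaptive Boundary-layer SMC (AB-SMC) in port-Hamiltonian error coordinates. Its manifold is steep near the target, for accuracy, and is flattened at large errors, to limit the control effort. For a double integrator, flattening makes the equivalent control arbitrarily small. In orbit it does not, because a flat manifold holds the error fixed in inertial space against the gravity gradient. This raises the question studied here: *how much can be gained by reshaping the manifold, and is there a manifold on which sliding is free?*

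Sliding surfaces have been tuned to actuator limits in [3, 4]. The eigenstructure of the natural flow has been used for fuel-efficient SMC near libration points [5]. Closest to the present design, Negri and Prado [6] build a sliding variable from the angular momentum and eccentricity vectors, projected on rotating axes. Near a circular orbit of rate $n$, its cross-track part is $\dot z=-\lambda nz$, which still costs $(1+\lambda^2)n^2|z|$. Lyapunov feedback achieves orbit transfer and rendezvous without sliding [7, 8], so stabilization with small thrust is not itself the issue. To the author's knowledge, the largest possible extent of a thrust-limited sliding manifold has not been determined.

### 1.2 Proposed Framework and Main Contributions

The first contribution is the bound stated in the abstract (Theorem 1), with its exactness in the linearized circular model (Theorem 2). The manifolds of [1] have zero twist. In that model they therefore stop at the cross-track distance $2U/n^2$, about 8.3 m for the data of [1], whatever the slope.

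The second contribution is a thrust-free manifold for the nonlinear two-body problem at every eccentricity below one (Proposition 1). Adding an adaptive slope to it gives a sliding mode on a domain that is independent of the thrust level (Theorem 3).

Several ingredients are borrowed. Vorticity opposes gravitational focusing in Raychaudhuri's equation [9], and the averaging in Theorem 1 is a finite-amplitude analogue of Hopf's argument [10]. The length $2U/n^2$ is the width of one arc of the time-optimal switching curve of a scalar oscillator [11]. Non-intersecting neighbouring orbits are known from eccentricity/inclination vector separation [12], also on eccentric orbits [13]. Proposition 1 is an exact, space-filling form of that idea. The controller combines unit-vector feedback [14] with a nested-saturation argument [15].

Section 2 gives the model, Section 3 contains the results and proofs, Section 4 evaluates them for the mission data, and Section 5 concludes.

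## 2. Spacecraft Relative Dynamics

In an inertial frame, the deputy obeys

$$\ddot Q=g(Q)+u,\qquad |u|\le U,$$

where $g$ is the gravity field and $|\cdot|$ is the Euclidean norm. Let $Q^d(t)$ be an unpowered reference trajectory, with unit orbit normal $h(t)$ of class $C^1$. The error $q=Q-Q^d$ satisfies

$$\ddot q=f(t,q)+u,\qquad f(t,q)=g(Q^d+q)-g(Q^d).\tag{1}$$

Let $T(t)$ be the rotation from the local-vertical–local-horizontal (LVLH) frame to the inertial frame, and put $e=T^\top q=(x,y,z)$. The error coordinates of [1] are $\bar q=q$ and $\bar p=T^\top\dot q$, and the AB-SMC manifold is

$$\bar p+Ke=0,\qquad\text{that is,}\qquad \dot q=-Kq.\tag{2}$$

The transformed input of [1] absorbs the gravity and frame terms. Here the limit applies to the physical thrust $u$.

For a circular Keplerian reference, linearizing (1) gives the Hill–Clohessy–Wiltshire (HCW) model, with $h$ along the $z$-axis:

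$$\ddot x-2n\dot y-3n^2x=u_1,\qquad \ddot y+2n\dot x=u_2,\qquad \ddot z+n^2z=u_3.\tag{3}$$

## 3. Control Methodology

This section first defines the reach and the twist of a manifold, then relates the two, and finally builds a controller on a thrust-free manifold.

### 3.1 Preliminaries

A first-order sliding variable has an invertible derivative with respect to the velocity, so its zero set is locally a graph. Accordingly, a *sliding manifold* means a relation

$$\dot q=v(t,q),\qquad v\in C^1,\qquad v(t,0)=0.$$

Its equivalent control is

$$u_{\rm eq}=\partial_tv+Dv\,v-f,\tag{4}$$

where $D$ denotes the derivative in $q$. Its *twist* is $\frac12|h\times\operatorname{curl}v|$, the local rate of rotation about an axis in the orbital plane.

**Definition 1.** The manifold *reaches $R$ with twist at most $w$* if $v$ is defined near the set $\{(t,sh(t)):t\ge0,\ |s|\le R\}$ and, on this set, $v$ is bounded, $|u_{\rm eq}|\le U$, and the twist is at most $w$.

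Only the cross-track segment is tested. An upper bound on the reach therefore also bounds the radius of any ball on which these conditions hold.

Every manifold $\bar p=-\nabla_e\Phi(t,e)$ has zero twist. This includes (2), diagonal slope matrices, and nonlinear surfaces designed axis by axis. In model (3) the same is true of the potential-field surfaces $\dot e=-\nabla_e\Phi(t,e)$, because the frame rotates about $h$.

For $0\le w<\nu$, define

$$R^*(U,\nu,w)=\frac{U}{\nu^2}\Big(1+\exp\frac{\pi w}{\sqrt{\nu^2-w^2}}\Big).\tag{5}$$

**Lemma 1.** *Let $U>0$ and $0\le w<\nu$.*

1. *There is $M\in C^1[0,R^*]$, smooth and positive in the interior and zero at both ends, such that $M'=U-\nu^2s+2w\sqrt{2M}$.*
2. *If $m\in C^1[0,R]$ satisfies $m\ge0$, $m(0)=0$ and $m'\le U-\nu^2s+2w\sqrt{2m}$, then $R\le R^*$.*

*Proof.* Solve $\ddot\zeta-2w\dot\zeta+\nu^2\zeta=U$ with $\zeta(0)=\dot\zeta(0)=0$. With $\beta=\sqrt{\nu^2-w^2}$,

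$$\dot\zeta=(U/\beta)\exp(wt)\sin\beta t.$$

Hence $\zeta$ increases on $[0,\pi/\beta]$, from $0$ to $(U-\ddot\zeta(\pi/\beta))/\nu^2=R^*$. Define $M(\zeta(t))=\dot\zeta(t)^2/2$. Then $M'=\ddot\zeta$, which proves part 1.

For part 2, take the function $M$ associated with some $U'>U$, and suppose that $R\ge R^*(U',\nu,w)$. Since $m'(0)<M'(0)$, we have $m<M$ just to the right of $0$. Since $M$ returns to zero, there is a first $s_1>0$ with $m(s_1)=M(s_1)$, and there $m'\ge M'$. But the two differential relations give $m'(s_1)\le M'(s_1)-(U'-U)$, a contradiction. Now let $U'\downarrow U$. ∎

### 3.2 Thrust-Limited Sliding and Reach Analysis

The only property of gravity needed for the bound is that it pulls towards the orbital plane.

**Hypothesis 1.** There is $\nu>0$ such that, for all $t\ge0$ and $0\le s\le R$,

$$h\cdot f(t,sh)+s|\dot h|^2\le-\nu^2s.$$

**Remark 1.** In model (3), $\nu=n$. For a Keplerian reference with gravitational parameter $\mu$ and apogee radius $r_a$, one may take $\nu^2=\mu(r_a^2+R^2)^{-3/2}$. Adding the $J_2$ term changes this value by a relative amount $O(J_2)$, so the next theorem also applies to the nonlinear gravity model of [1].

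**Theorem 1.** *Assume Hypothesis 1. If a sliding manifold reaches $R$ with twist at most $w<\nu$, then $R\le R^*(U,\nu,w)$. In particular, zero twist gives $R\le2U/\nu^2$.*

*Proof.* Put $\tilde v(t,s)=v(t,sh)-s\dot h$. Since $h\cdot\dot h=0$, we have $h\cdot\tilde v=h\cdot v$. By (4),

$$\partial_t(h\cdot\tilde v)=\dot h\cdot v+h\cdot(f+u_{\rm eq})-h\cdot Dv\,\tilde v.$$

The identities $(Dv-Dv^\top)\tilde v=\operatorname{curl}v\times\tilde v$ and $Dv\,h=\partial_s\tilde v+\dot h$ give

$$h\cdot Dv\,\tilde v=\tfrac12\partial_s|\tilde v|^2+\tilde v\cdot\dot h+(h\times\operatorname{curl}v)\cdot\tilde v.$$

Therefore, for $0\le s\le R$,

$$\begin{aligned}\partial_t(h\cdot\tilde v)+\tfrac12\partial_s|\tilde v|^2&=h\cdot f+s|\dot h|^2+h\cdot u_{\rm eq}-(h\times\operatorname{curl}v)\cdot\tilde v\\&\le U-\nu^2s+2w|\tilde v|.\end{aligned}\tag{6}$$

Let $V$ bound $|v|$ on the segment, and set

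$$m(s)=\frac1{2\tau}\int_0^\tau|\tilde v(t,s)|^2\,dt.$$

Then $m$ is $C^1$ and nonnegative, and $m(0)=0$. Averaging (6) over $[0,\tau]$ and using the Cauchy–Schwarz inequality yields

$$m'\le U+2V/\tau-\nu^2s+2w\sqrt{2m}.$$

Lemma 1 gives $R\le R^*(U+2V/\tau,\nu,w)$. Let $\tau\to\infty$. ∎

**Remark 2.** In the AB-SMC the slope is a controller state, so it differs between trajectories. This does not avoid the bound. In model (3), suppose that a trajectory starts at $e=(0,0,z_0)$ with $z_0>0$ and stays on (2), for any history $0<\underline K\le K(t)\le\overline K$. Then $z$ decreases, $(z,\dot z)\to0$, and

$$\frac{d}{dt}\Big(\tfrac12\dot z^2+\tfrac12n^2z^2-Uz\Big)=\dot z\,(u_3-U)\ge0.$$

The bracket is therefore initially nonpositive, so $z_0\le2U/n^2$. A controller may converge from farther away, but not by sliding on (2) throughout.

The next theorem shows that neither formula (5) nor the condition $w<\nu$ can be improved.

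**Theorem 2.** *Consider model (3).*

1. *If $0\le w<n$, every $R<R^*(U,n,w)$ is reached with twist $w$ by a manifold that is time-invariant in the LVLH frame and has locally exponentially stable sliding dynamics. For $w=0$, it can be chosen so that the whole segment slides to the origin within the thrust limit.*
2. *For $K>0$, the manifold*

$$\bar p+Ke+n\,(y-z,\;x,\;x)=0\tag{7}$$

*has twist $n$. On it,*

$$|u_{\rm eq}|\le K(K+2\sqrt2\,n)|e|,\qquad |e(t)|\le5\exp(-Kt)\,|e(0)|.\tag{8}$$

*Hence it reaches any prescribed $R$ when $K$ is small enough.*

*Proof.* Scale time so that $n=1$. A manifold $\dot e=F(e)$ has twist $\frac12|h\times\operatorname{curl}F|$. Consider

$$F(e)=\big(\phi(z),\,-2x,\,(\phi'(z)-2w)x\big).\tag{9}$$

Its curl is $(0,2w,-2)$, so its twist is $w$ everywhere. Substitution in (3) gives, on the $z$-axis,

$$u_{\rm eq}=(0,\,0,\,z+\phi\phi'-2w\phi).\tag{10}$$

*1. (Twist below the orbital rate.)* Choose $U_1<U$ with $R<R^*(U_1,1,w)$, and take $M$ from Lemma 1 for $U_1$. The choice $\phi=\sqrt{2M}$ makes the last entry of (10) equal to $U_1$, but it must be smoothed at zero.

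Fix $\lambda>0$ with $U_1(1+2\lambda)<U$. For any $z_1>0$ there is a smooth $\chi$ that vanishes near $0$, equals $1$ for $z\ge z_1$, and satisfies $0\le z\chi'\le\lambda$. It exists because $\int_0^{z_1}dz/z$ diverges. Let $\phi$ be the odd extension of $\chi\sqrt{2M}$. For $z>0$,

$$\phi\phi'=\chi^2M'+2M\chi\chi'.$$

Both $M'$ and $M/z$ tend to $U_1$ at zero. On $[-R,R]$, the norm of (10) is thus at most $U_1(1+2\lambda)+o(1)$ as $z_1\to0$, which is less than $U$ for small $z_1$.

Now replace $F$ by $F-Ke$ with small $K>0$. The twist is unchanged, and $u_{\rm eq}$ changes by $O(K)$ on the segment. Near the origin, $F=(0,-2x,-2wx)$ is linear and nilpotent, so all eigenvalues of the sliding dynamics equal $-K$.

For $w=0$, one may instead use $F=(0,-2x,-\phi(z))$, which has zero twist and also satisfies (10). The segment is then invariant under $F-Ke$, with $\dot z=-\phi(z)-Kz$.

*2. (Twist equal to the orbital rate.)* Since $\bar p=\dot e+(-y,x,0)$, manifold (7) reads

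$$\dot e=(z,-2x,-x)-Ke.$$

The first term is (9) with $\phi=z$ and $w=1$. Substitution in (3) gives

$$u_{\rm eq}=K^2e+2K(y-z,x,x),$$

and hence the first bound in (8). The flow of $(z,-2x,-x)$ preserves $x^2+z^2$ and $y-2z$. It therefore changes $y$ by at most $4|e(0)|$, and enlarges $|e|$ by a factor of at most 5. The term $-Ke$ multiplies this flow by $\exp(-Kt)$. ∎

### 3.3 Boundary-Layer SMC with Twisted Sliding Manifold

At $K=0$, manifold (7) needs no thrust. We now construct such a manifold for the nonlinear two-body problem, with reference eccentricity $0\le\varepsilon<1$.

Use units in which $\mu$ and the reference semi-major axis equal one, so that $n=1$. Take the first axis towards perigee (any in-plane direction if $\varepsilon=0$) and the third along $h$. With $P=\dot Q$, the energy, angular momentum and eccentricity vector are

$$H=\tfrac12|P|^2-\frac1{|Q|},\qquad L=Q\times P,\qquad A=P\times L-\frac{Q}{|Q|}.$$

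Put $b=\sqrt{1-\varepsilon^2}$ and define

$$I=\big(H+\tfrac12,\;\;L_1-bA_2,\;\;bL_2+A_1-\varepsilon\big),\qquad B=\frac{\partial I}{\partial P}.\tag{11}$$

The vector $I$ vanishes on the reference orbit and satisfies $\dot I=Bu$, with no drift term. The combination (11) is chosen so that $B$ stays invertible around the whole orbit.

**Proposition 1.** *On the reference orbit, $\det B=(1-\varepsilon^2)^2$. Near this orbit, the set $I=0$ is a smooth graph $P=v_0(Q)$ with zero equivalent control. Moreover, for some $\rho>0$ there is a diffeomorphism $\Psi(\xi,\theta)$ from $\{\xi\in\mathbb R^2:|\xi|\le\rho\}\times\mathbb R/2\pi\mathbb Z$ onto a solid torus around the reference ellipse, such that*

$$\Psi(0,t)=Q^d(t),\qquad\partial_\theta\Psi=v_0(\Psi),\qquad\partial^2_\theta\Psi=g(\Psi).$$

*Proof.* In terms of the eccentric anomaly $E$, the reference orbit is

$$Q=(\cos E-\varepsilon,\,b\sin E,\,0),\qquad P=\frac{(-\sin E,\,b\cos E,\,0)}{1-\varepsilon\cos E},$$

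with $Q\cdot P=\varepsilon\sin E$. A velocity variation $\ell$ produces

$$\delta H=P\cdot\ell,\qquad\delta L=Q\times\ell,\qquad\delta A=2(P\cdot\ell)Q-(Q\cdot\ell)P-(Q\cdot P)\ell.$$

For $\ell=h\times P$, the vector $\delta L$ is parallel to $h$, and

$$\delta A=bP-\varepsilon\sin E\;(h\times P)=(-b\sin E,\,\cos E+\varepsilon,\,0).$$

For $\ell=h$, the vector $\delta A$ is parallel to $h$, and $\delta L=(b\sin E,\,\varepsilon-\cos E,\,0)$. Thus

$$B\,[\,P,\ h\times P,\ h\,]=\begin{bmatrix}|P|^2&0&0\\ *&-b(\cos E+\varepsilon)&b\sin E\\ *&-b\sin E&b(\varepsilon-\cos E)\end{bmatrix}.$$

The right side has determinant $|P|^2b^4$, while $\det[P,h\times P,h]=|P|^2$. Hence $\det B=b^4$.

The map $(Q,P)\mapsto(Q,I)$ is therefore a local diffeomorphism along the compact reference orbit, and it is injective on that orbit. It is consequently a diffeomorphism on a neighbourhood, which defines $v_0$. Differentiating $I(Q,v_0(Q))=0$ gives $\partial_QI+B\,Dv_0=0$. Conservation of $I$ gives $(\partial_QI)v_0+Bg=0$. Hence $Dv_0\,v_0=g$, so the equivalent control is zero.

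The integral curves of $v_0$ near the ellipse are Kepler orbits of energy $-\frac12$, so they all have period $2\pi$. Parametrize by $\xi$ a small disc centred at $Q^d(0)$ and transverse to the ellipse. Let $\Psi(\xi,\theta)$ be the flow of $v_0$ from this disc for time $\theta$. Transversality makes $D\Psi$ invertible along $\xi=0$, where $\Psi$ is also injective. It is thus a diffeomorphism for small $\rho$. ∎

The orbits of this family serve as error coordinates. For $Q=\Psi(\xi,\theta)$, follow $\theta$ continuously as a real number, and put

$$\alpha=(\xi,\theta-t),\qquad X=D\Psi,\qquad Y=B\big(Q,\tfrac12(P+v_0(Q))\big)X.$$

Then $P-v_0=X\dot\alpha$. Since $I$ is quadratic in $P$, the identity $I=Y\dot\alpha$ is exact.

Consider a manifold $\dot\alpha=-\psi(\alpha)$, and write $k=(0,0,1)$. Differentiating $Q=\Psi(\alpha+tk)$ twice and using $\partial_\theta^2\Psi=g(\Psi)$ gives

$$u_{\rm eq}=-2D^2\Psi[k,\psi]+D^2\Psi[\psi,\psi]+X\,D\psi\,\psi.\tag{12}$$

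Every term vanishes with $\psi$, so in these coordinates flattening does make the thrust small. A first consequence is that the critical twist of Theorem 2 persists without linearization.

**Corollary 1.** *Consider a circular reference in the two-body problem, and fix $w$. If $w<n$, the reach of manifolds with twist at most $w$ is at most $(1+o(1))R^*(U,n,w)$ as $U\to0$. If $w>n$, some $R_0>0$ is reached for every $U>0$, with twist at most $w$ and exponentially stable sliding dynamics.*

*Proof.* For the first claim, apply Theorem 1 with $R\le2R^*(U,n,w)$. By Remark 1, $\nu\to n$ as $U\to0$, so the resulting bound is eventually below $2R^*$. A longer reach would include $R=2R^*$ and is excluded as well.

For the second, note that $I=0$ and $L\cdot A=0$ give $A_3=0$ when $\varepsilon=0$. Up to rotations about $h$, the orbits of the family are therefore

$$Q=\big(\cos E-\varrho,\ \sqrt{1-2\varrho^2}\,\sin E,\ \varrho\sin E\big),\tag{13}$$

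where $\varrho$ is their eccentricity. With $r=|Q|=1-\varrho\cos E$ and $\dot E=1/r$, they satisfy

$$\dot r=Q_3/r,\qquad\dot Q_3=(1-r)/r,\qquad L_3=1+O(\varrho^2).$$

To first order this is $\dot e=(z,-2x,-x)$, which has twist $n$. By continuity, the twist is less than $w$ on some ball $|q|\le R_0$, uniformly in time. Take $\psi=K\alpha$. The twist changes by $O(K)$, and (12) is $O(K)$, so a small $K>0$ suffices. ∎

**Remark 3.** In (13), the values of $|Q|$ and $Q_3$ determine $\varrho\cos E$ and $\varrho\sin E$, and the azimuth then determines the orbit. Exactly one orbit thus passes through each point of the solid torus $(|Q|-1)^2+Q_3^2<\frac12$. The thrust-free manifold has the size of the orbit itself.

We can now define the controller. Given a fine slope $\overline K$, a rate limit $c$ and a boundary-layer thickness $\sigma$, set

$$\psi_i=K_i\alpha_i,\qquad K_i=\frac{\overline K}{1+\overline K|\alpha_i|/c},\qquad i=1,2,3,\tag{14}$$

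$$S=I+Y\psi=Y(\dot\alpha+\psi),\qquad u=-U\frac{B^\top S}{\max\{\sigma,|B^\top S|\}}.\tag{15}$$

As in [1], the slope is low at large errors and tends to $\overline K$ at the target. Note that $|\psi|\le2c$ and $\|D\psi\|\le\overline K$. For $\sigma=0$, solutions are understood in the sense of Filippov.

**Theorem 3.** *Fix an elliptic Keplerian reference, the chart $\Psi$, and a margin $0<\eta\le1$. There are constants $\delta,\kappa,C>0$, depending only on these data, with the following property. Let*

$$0<U\le1,\qquad\overline K\ge1,\qquad0<c\le\kappa U/\overline K,\qquad0\le\sigma\le\kappa c.$$

*Then the manifold $\dot\alpha=-\psi$ satisfies $|u_{\rm eq}|\le\eta U$ over the whole solid torus. Moreover, apply (14)–(15) to $\ddot Q=g(Q)+u+d$, where $d$ is measurable and $|d|\le(1-\eta)U$. Every solution starting within phase-space distance $\delta$ of the reference orbit exists for all $t\ge0$ and has two phases.*

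*(P1) (Reaching.) $|S|\le C\sigma$ for all $t\ge t_r$, where $t_r\le C(|I(0)|+c)/U$.*

*(P2) (Sliding.) $\limsup_{t\to\infty}|q|\le C\sigma/\overline K$. If $\sigma=0$, then $(q,\dot q)\to0$.*

*Proof.* Take $\kappa\le1$, so that $\sigma\le c\le1$. By (12), $|u_{\rm eq}|$ is at most a fixed multiple of $\overline Kc\le\kappa U$. This gives the first claim for small $\kappa$.

Let $J$ be the deviation of $(L,A)$ from its reference value. With $\hat Q=Q/|Q|$, we have

$$L\cdot\hat Q=0,\qquad |Q|=\frac{|L|^2}{1+A\cdot\hat Q},\qquad P=\frac{L\times(A+\hat Q)}{|L|^2}.$$

These identities show that, for small $\delta_0$, the set $\mathcal N=\{|J|\le\delta_0\}$ is compact and that on it $|J|$ is comparable to the distance from the reference orbit. Also, $(\xi,\theta,I)$ are smooth coordinates near that orbit. We can therefore fix $\delta_0$ and $C_1\ge1$ such that, on $\mathcal N$, the position is interior to the torus and

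$$\|B^{\pm1}\|,\ \|Y^{\pm1}\|\le C_1,\qquad C_1^{-1}|J|\le|\xi|+|I|\le C_1|J|.$$

Since $|u+d|\le2U\le2$ and $J$ is conserved in free fall, we may also require $\|\dot Y\|\le C_1$ and $|\dot J|\le C_1U$. Put $\gamma=\eta/(2C_1)$ and $C_2=10C_1^3/\eta$. Steps 1–3 hold while the solution is in $\mathcal N$, and Step 4 shows that it never leaves.

*1. (Decay of $I$.)* Law (15) satisfies $B^\top S\cdot u\le-U(|B^\top S|-\sigma)$. Also, $|B^\top I-B^\top S|\le2C_1^2c$. Since $\dot I=B(u+d)$,

$$\tfrac12\tfrac{d}{dt}|I|^2\le-U\big(\eta|B^\top I|-4C_1^2c-\sigma\big)\le-U\big(2\gamma|I|-5C_1^2c\big).$$

Thus $\frac d{dt}|I|\le-\gamma U$ whenever $|I|\ge C_2c$. After a time of at most $|I(0)|/(\gamma U)$, the bound $|I|\le C_2c$ holds and persists.

*2. (Reaching.)* From then on, $\dot S=B(u+d)+\Delta$, where

$$\Delta=\dot Y\psi+Y\,D\psi\,Y^{-1}I,\qquad|\Delta|\le(2C_1+C_1^2C_2)\overline Kc\le\gamma U$$

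for small $\kappa$. If $|S|>C_1\sigma$, then $|B^\top S|>\sigma$, and so

$$S\cdot B(u+d)\le-\eta U|B^\top S|\le-2\gamma U|S|.$$

In that case $\frac d{dt}|S|\le-\gamma U$. This step starts with $|S|\le(C_2+2C_1)c$. Hence $|S|\le C_1\sigma$ for all $t\ge t_r$, where

$$t_r\le\frac{|I(0)|+(C_2+2C_1)c}{\gamma U}.\tag{16}$$

*3. (Sliding.)* For $t\ge t_r$, we have $\dot\alpha=-\psi+Y^{-1}S$, with $|Y^{-1}S|\le C_1^2\sigma\le c/2$ for small $\kappa$. Each $\psi_i$ is an odd, strictly increasing function of $\alpha_i$. By (14), it is at least $C_1^2\sigma$ at $\alpha_i=2C_1^2\sigma/\overline K\le c$. Consequently,

$$|\alpha_i(t)|\le\max\{|\alpha_i(t_r)|,c\},\qquad\limsup_{t\to\infty}|\alpha_i|\le2C_1^2\sigma/\overline K.\tag{17}$$

Since $q=\Psi(\alpha+tk)-\Psi(tk)$ and $\Psi$ is Lipschitz, the bound in (P2) follows. If $\sigma=0$, then both $\alpha$ and $\dot\alpha=-\psi$ tend to zero, and so do $q$ and $\dot q$.

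*4. (Confinement.)* For $t\le t_r$, (16) gives

$$|J(t)|\le|J(0)|+C_1Ut_r\le C_3(|J(0)|+c).$$

The factor $U$ cancels here, which is why the domain does not depend on the thrust. For $t\ge t_r$, Step 1 and (17) give

$$|J(t)|\le C_1\big(|\xi(t_r)|+2c+C_2c\big)\le C_4(|J(0)|+c).$$

The constants $C_3$ and $C_4$ depend only on $C_1$ and $\eta$. Since $c\le\kappa$, small $\delta$ and $\kappa$ make both bounds less than $\delta_0$. There is thus no first exit time from $\mathcal N$, and the solution exists for all time. ∎

The ultimate bound has the same form $\sigma/\overline K$ as in [1]. Here it is obtained with the physical thrust limit enforced, and boundedness of the trajectories is proved rather than assumed.

## 4. Numerical Example and Results

This section evaluates the closed-form results in model (3), and involves no simulation. The data of [1] are an altitude of 550 km and $U=5\times10^{-6}$ m/s². They give $n=1.095\times10^{-3}$ rad/s and $U/n^2=4.17$ m.

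### 4.1 Reach and Slope Tuning

**Table 1.** Supremum of the cross-track reach (Theorems 1 and 2).

| Twist $w/n$ | 0 | 0.5 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| Reach | 8.3 m | 30 m | 279 m | 2.7 km | unbounded |

For manifold (2) with constant slope,

$$u_{\rm eq}=\operatorname{diag}(K^2-2n^2,\;K^2+n^2,\;K^2+n^2)\,e.$$

The largest ball on which it can be held has radius $2U/(3n^2)=2.8$ m, attained at $K=n/\sqrt2$. Lowering the slope further shrinks this ball. The initial errors simulated in [1], at most 0.5 m, are below both this radius and the limit of 8.3 m.

Manifold (7) differs from (2) only by a constant matrix term. With $K=n/100$, (8) shows that it can be held on a ball of radius about 147 m. Sliding continues all the way to the target from any point within one fifth of that radius. The cost is slow convergence, with a time constant of about 25 hours.

### 4.2 Effect of Perturbations

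Theorem 3 does not cover the full $J_2$ acceleration in low orbit, which far exceeds $U$. For relative motion, suppose that the true dynamics differ from (3) by at most $\epsilon_0n^2|e|$ on manifold (7). The radius on which the manifold can be held is then at least

$$\frac{U}{K(K+2\sqrt2\,n)+\epsilon_0n^2}.$$

A rough estimate for differential $J_2$ is $\epsilon_0\sim10^{-2}$, which would limit this guarantee to a few hundred metres.

## 5. Conclusions

Under a thrust limit, the cross-track extent of a sliding manifold is governed by its twist. Below the cross-track frequency, no choice of slope, nonlinearity or time dependence can exceed the distance (5), and this distance is exact in the linearized circular model. In the two-body problem, the first integrals (11) give a thrust-free manifold around every elliptic orbit. Adapting the slope about that manifold yields a sliding domain independent of the thrust level. The optimal reach of strongly twisted manifolds under $J_2$, and the exact critical twist on eccentric orbits, are not determined here.
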